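\documentclass[twoside,11pt]{article}
\usepackage{jmlr2e}
\usepackage{amsmath}
\usepackage{mathrsfs}

\newcommand{\Com}{\mathcal C}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Dilation Proof of the Occupancy Law in Measure-Geometric Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}%
This paper gives a short proof of the matched-scale occupancy law in Huang's measure-geometric theory of robustness. A rescaled thin shell lies between two sets of the limiting family, and a dilation about the origin shows that these sets have nearly equal volume. This comparison replaces the polar-coordinate estimate and the successive density limits of the original proof. Under the same hypotheses it gives a stronger conclusion: an explicit bound on the relative error in total variation, uniform over all ratios of shell thickness to window size. Direct proofs of the three companion laws, for mass increment, delivery, and leakage, are also included.
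\end{abstract}

\begin{keywords}
machine learning robustness, thin shells, occupancy profiles, dilation, total variation
\end{keywords}

\section{Introduction}
\label{sec:introduction}

The robustness of a learned model depends on which data become vulnerable when the perturbation budget grows. If $\phi(x)$ is the least budget that causes failure at $x$, raising the budget from $\delta$ to $\delta+t$ exposes the thin shell $\{\delta<\phi\le\delta+t\}$. \citet{huang2026} builds a theory of robustness on this function and proves four theorems. Two describe the mass and the local shape of the thin shell, and two describe the paths along which failure is reached.

The shape theorem, called the matched-scale occupancy law, says that the thin shell has a limiting profile when it is viewed through a window of size comparable to its thickness. Huang does not rank the four theorems. We take this one as the main theorem, since it is the only one that identifies a limit object and its proof is the longest. That proof, the only earlier one known to us, establishes an $L^1$ limit for the window density, estimates bands around the level sets of the limiting energy in polar coordinates, deduces a second $L^1$ limit for the occupied density, and passes to the quotient.

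These steps can be replaced by one observation. The limiting profiles are uniform measures on an increasing family of sets $A_h\subset\mathbb R^m$, and
\[
aA_h\subset A_{ah}\qquad(0<a<1).
\]
Changing $h$ by a factor $a$ therefore changes the volume by at most a factor $a^m$. A small relative error in the energy amounts to just such a change of $h$.

\emph{Contributions and scope.}
Theorem~\ref{thm:occupancy} proves the occupancy law under its original hypotheses, with the same windows and limiting profiles. The proof needs only the scaling and product rules for Lebesgue measure. It also removes the restriction to compact ranges of the matched ratio and bounds the error relative to the occupied mass. To cover all four theorems, we prove the other three directly from their hypotheses. Those three proofs condense Huang's arguments, and we claim no new method for them. The definitions and assumptions are Huang's, but no result of that paper is used.

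\emph{Organization.}
Sections~\ref{sec:preliminaries} and~\ref{sec:reference} set out notation and the reference setting. Section~\ref{sec:shell} proves the two shell laws; the main proof, in Section~\ref{subsec:occupancy}, is independent of the others. Section~\ref{sec:dynamics} proves the two path laws. Section~\ref{sec:consequences} gives a consequence for sampling and discusses earlier work, and Section~\ref{sec:conclusion} contains closing remarks.

\section{Mathematical Preliminaries}
\label{sec:preliminaries}

We write $|A|$ for Lebesgue measure in the dimension of the space containing $A$, with counting measure in dimension zero. The open ball of radius $r$ about $y\in\mathbb R^k$ is $\mathbb B^k_r(y)$, and the center is omitted when it is the origin. Sets and maps appearing in hypotheses are measurable. The relation $M\asymp N$ means that $M/N$ lies between two positive constants.

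For finite measures $\nu,\nu'$ on a subset of $\mathbb R^m$, put
\[
\|\nu-\nu'\|_{\TV}:=\sup_{|f|\le1}\Bigl|\int f\,d(\nu-\nu')\Bigr|.
\]
For measures with densities, this is the $L^1$ distance between the densities. Restricting the supremum to $1$-Lipschitz $f$ defines the bounded-Lipschitz distance, so $d_{\mathrm{BL}}(\nu,\nu')\le\|\nu-\nu'\|_{\TV}$.

\section{Reference Escape Structure}
\label{sec:reference}

The data lie on a compact $m$-dimensional $C^1$ submanifold $\mathcal M\subset\mathbb R^n$ with a probability measure $\mu$. The escape energy is a function $\phi:\mathcal M\to[0,\infty)$, whose variational definition will not be needed. Its thin shells are
\[
\Th_{\delta,t}:=\{x\in\mathcal M:\ 0<\phi(x)-\delta\le t\},\qquad \delta,t>0.
\]

\begin{definition}[Adapted rise chart]
\label{def:chart}
Let $0\le d<m$ and $q:=m-d$. Let $\Gamma\subset\mathbb R^q$ be a cone of positive measure, that is, $s\Gamma\subset\Gamma$ for all $s\ge0$ and $|\Gamma|>0$. Put $\mathbb E_r:=\Gamma\cap\mathbb B^q_r$. An adapted rise chart at energy $\delta$ is a bi-Lipschitz map
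\[
\chi:S\times\mathbb E_{r_\chi}\to\mathcal M,\qquad S\subset\mathbb R^d,\quad 0<|S|<\infty,
\]
with $\phi(\chi(u,0))=\delta$ for all $u\in S$. Its coordinate density $w$ satisfies $\mu(\chi(A))=\int_A w$ for measurable subsets $A$ of the domain.
\end{definition}

Huang's unit-truncated sectors are exactly the sets $\mathbb E_1$: the cone is recovered as the union of the dilates of the sector. Huang also requires $d$ to be the flat dimension of $\phi$ along the base. That requirement plays no role below.

\begin{assumption}[Uniform rise on components]
\label{ass:components}
There are countably many escape components $\Com_\lambda\subset\mathcal M$. Each has a base dimension $d_\lambda$, an exponent $\beta_\lambda\ge1$, a cone with $\mathfrak e_\lambda:=|\mathbb E_1|$, and positive constants $\underline c_\lambda\le\overline c_\lambda$ and $\underline w_\lambda\le\overline w_\lambda$. For a.e.\ $\delta>0$, there are finitely many adapted rise charts $\chi_j:S_j\times\mathbb E_{r_j}\to\mathcal M$ at energy $\delta$, with this dimension and cone and with densities $w_j$, such that:
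\begin{enumerate}
\item[\textnormal{(i)}] Up to $\mu$-null sets, their images $U_j$ lie in $\Com_\lambda$ and cover $\Th_{\delta,t}\cap\Com_\lambda$ for all small $t>0$.
\item[\textnormal{(ii)}] Almost everywhere on each chart domain,
\[
\underline c_\lambda\|z\|^{\beta_\lambda}\le\phi(\chi_j(u,z))-\delta\le\overline c_\lambda\|z\|^{\beta_\lambda},
\qquad
\underline w_\lambda\le w_j(u,z)\le\overline w_\lambda.
\]
\end{enumerate}
\end{assumption}

These properties come with Huang's definition of the escape components. They are used only for the increment law.

\section{Shell Growth on the Energy Axis}
\label{sec:shell}

Both shell laws follow by placing the density of the thin shell between two multiples of indicator functions and integrating. Fixed constants suffice for the mass. For the shape, the two integrals must be nearly equal.

\subsection{Mass Increment}
\label{subsec:increment}

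Put $\Delta_{\delta,\lambda}(t):=\mu(\Th_{\delta,t}\cap\Com_\lambda)$. The component $\Com_\lambda$ is active at $\delta$ if this quantity is positive for all small $t>0$.

\begin{theorem}[Componentwise increment law]
\label{thm:increment}
Under Assumption~\ref{ass:components}, put $\gamma_\lambda:=(m-d_\lambda)/\beta_\lambda$. For a.e.\ $\delta>0$ and every component active at $\delta$, there are $\underline M_{\delta,\lambda},\overline M_{\delta,\lambda}\in(0,\infty)$ such that, for all small $t>0$,
\[
\underline w_\lambda\mathfrak e_\lambda\,\underline M_{\delta,\lambda}\,(t/\overline c_\lambda)^{\gamma_\lambda}
\le\Delta_{\delta,\lambda}(t)\le
\overline w_\lambda\mathfrak e_\lambda\,\overline M_{\delta,\lambda}\,(t/\underline c_\lambda)^{\gamma_\lambda}.
\]
\end{theorem}

\begin{proof}
By countability, one null set of energies serves all components. Fix $\delta$ outside it and an active component, which must have at least one chart. Drop the subscript $\lambda$ from the constants. Almost everywhere on the $j$th chart domain,
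\[
\underline w\,\mathbf 1_{\{\overline c\|z\|^\beta\le t\}}
\le w_j\,(\mathbf 1_{\Th_{\delta,t}}\circ\chi_j)
\le\overline w\,\mathbf 1_{\{\underline c\|z\|^\beta\le t\}}.
\]
Since $|\mathbb E_s|=\mathfrak e s^{m-d}$, integration gives, for $t<\underline c\min_j r_j^\beta$,
\[
\underline w\mathfrak e|S_j|(t/\overline c)^\gamma
\le\mu(\Th_{\delta,t}\cap U_j)
\le\overline w\mathfrak e|S_j|(t/\underline c)^\gamma.
\]
For small $t$, condition (i) places $\Delta_{\delta,\lambda}(t)$ between the largest of these masses and their sum. Take $\underline M_{\delta,\lambda}:=\max_j|S_j|$ and $\overline M_{\delta,\lambda}:=\sum_j|S_j|$.
\end{proof}

\subsection{Normalized Occupancy}
\label{subsec:occupancy}

Fix $\delta>0$ and a point $x\in\phi^{-1}(\delta)$ on an active shell patch of $\Com_\lambda$. Abbreviate $d:=d_\lambda$, $q:=m-d$, and $\beta:=\beta_\lambda$. All that we use about $x$ is Huang's stationarity hypothesis.

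\begin{assumption}[Asymptotic stationarity]
\label{ass:stationary}
There is an adapted rise chart $\chi:S\times\mathbb E_{r_\chi}\to\mathcal M$ at energy $\delta$, with density $w$, such that $x=\chi(y,0)$ for a Lebesgue density point $y$ of $S$. There are also a constant $w_0>0$ and a function $g$ on $\mathbb S^{q-1}$ with $0<\inf g\le\sup g<\infty$ such that
\[
w(u,z)\to w_0,
\qquad
\frac{\phi(\chi(u,z))-\delta}{\|z\|^\beta}-g\Bigl(\frac z{\|z\|}\Bigr)\to0
\]
as $(u,z)\to(y,0)$ in the chart domain with $z\ne0$.
\end{assumption}

Let the template $K\subset\mathbb R^d\times\mathbb R^q$ be bounded and convex, with $0$ in its interior. Choose $R>0$ and $b\in(0,1)$ so that
\[
bQ\subset K\subset Q,\qquad Q:=\mathbb B^d_R\times\mathbb B^q_R.
\]
For $0<r\le r_\chi/R$, put
\[
H_r:=\{(\xi,\zeta):y+r\xi\in S\},
\qquad
K_r:=K\cap(\mathbb R^d\times\Gamma)\cap H_r,
\]
and define $T_r(\xi,\zeta):=\chi(y+r\xi,r\zeta)$ on $K_r$. The normalized window associated with the chart is $\mathcal W_r:=T_r(K_r)$, with normalization $N_r:=T_r^{-1}$. Its occupancy profile is the measure
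\[
\omega_{r,t}:=\frac{(N_r)_\#\bigl(\mu\lfloor_{\Th_{\delta,t}\cap\mathcal W_r}\bigr)}{\mu(\mathcal W_r)}
\]
on $K$, where $\lfloor$ denotes restriction and $\#$ denotes pushforward.

To describe the limit, put $G(\zeta):=g(\zeta/\|\zeta\|)\|\zeta\|^\beta$ and, for $0<h\le\infty$,
\[
V_h:=\{\zeta\in\Gamma\setminus\{0\}:G(\zeta)\le h^\beta\},
\qquad
A_h:=K\cap(\mathbb R^d\times V_h),
\qquad
\nu_h(E):=\frac{|E\cap A_h|}{|A_\infty|}.
\]
Set $\nu_0:=0$. Homogeneity gives $sV_h=V_{sh}$ for $s>0$, and the bounds on $g$ show that $V_1$ is bounded and has positive measure.

\begin{theorem}[Uniform occupancy law]
\label{thm:occupancy}
Under Assumption~\ref{ass:stationary}, the following hold.
\begin{enumerate}
\item[\textnormal{(i)}] There is $h_0>0$ such that $\nu_h(K)\asymp h^{m-d}$ for $0<h\le h_0$.
\item[\textnormal{(ii)}] For each $a\in(0,1)$ there is $r_a>0$ such that, for all $0<r\le r_a$ and all $t>0$,
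\[
\|\omega_{r,t}-\nu_h\|_{\TV}\le\bigl(a^{-m-3}-a^{m+3}\bigr)\,\nu_h(K),
\qquad h:=t^{1/\beta}/r.
\]
\item[\textnormal{(iii)}] For each compact interval $I\subset(0,\infty)$ there are $t_I>0$ and $\alpha_I:(0,t_I]\to[0,\infty)$, with $\alpha_I(t)\to0$ as $t\downarrow0$, such that
\[
d_{\mathrm{BL}}\bigl(\omega_{t^{1/\beta}/h,\,t},\nu_h\bigr)\le\alpha_I(t)
\qquad(h\in I,\ 0<t\le t_I).
\]
\end{enumerate}
\end{theorem}

Parts (i) and (iii), with $h$ restricted to a bounded interval containing $0$, are the matched-scale occupancy law of \citet{huang2026}.

\begin{proof}
\emph{Two inclusions.}
Put $Q_h:=\mathbb B_R^d\times(V_h\cap\mathbb B_R^q)$. For $0<a<1$, convexity gives $aK\subset K$. Together with $bQ\subset K\subset Q$ and $sV_h=V_{sh}$, this yields
\begin{equation}
\label{eq:inclusions}
aA_h\subset A_{ah},
\qquad
bQ_h\subset A_h\subset Q_h
\qquad(0<h\le\infty).
\end{equation}
Thus $0<b^m|Q_h|\le|A_h|\le|Q_h|$. For small $h$ we have $|Q_h|=|\mathbb B_R^d|\,|V_1|\,h^q$, which proves (i).

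\emph{Choice of scale.}
Let $\sigma(r)$ be the fraction of $\mathbb B^d_{Rr}(y)$ that lies outside $S$. It tends to $0$ because $y$ is a density point. Since $Q_h$ is a product,
\[
|A_h\setminus H_r|\le|Q_h\setminus H_r|=\sigma(r)|Q_h|\le b^{-m}\sigma(r)|A_h|.
\]
Write $w_r(\xi,\zeta):=w(y+r\xi,r\zeta)/w_0$. By this estimate and Assumption~\ref{ass:stationary}, there is $r_a\in(0,r_\chi/R]$ such that, for $r\le r_a$,
\begin{equation}
\label{eq:scale}
|A_h\cap H_r|\ge a|A_h|,
\qquad
a\le w_r\le a^{-1},
\qquad
a^\beta\le\frac{\phi\circ T_r-\delta}{r^\beta G}\le a^{-\beta}.
\end{equation}
The first bound holds for every $h\in(0,\infty]$. The other two hold on $A_\infty\cap H_r$, which is $K_r$ without the null slice $\{\zeta=0\}$. On that slice $\phi\circ T_r=\delta$.

\emph{Comparison.}
Let $r\le r_a$, $t=(rh)^\beta$, and $O:=T_r^{-1}(\Th_{\delta,t})$. The third bound in \eqref{eq:scale} gives
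\[
A_{ah}\cap H_r\subset O\subset A_{h/a}.
\]
After the Jacobian $r^m$ cancels, $\omega_{r,t}$ has Lebesgue density $f/|A_\infty|$, where
\[
f:=\frac{w_r\mathbf 1_O}{|A_\infty|^{-1}\int_{K_r}w_r}.
\]
By the first two bounds in \eqref{eq:scale}, the denominator lies in $[a^2,a^{-1}]$. In particular $\mu(\mathcal W_r)>0$, and
\[
a^2\,\mathbf 1_{A_{ah}\cap H_r}\le f\le a^{-3}\,\mathbf 1_{A_{h/a}}.
\]
The function $\mathbf 1_{A_h}$ lies between the same two bounds. Hence
\[
\int|f-\mathbf 1_{A_h}|
\le a^{-3}|A_{h/a}|-a^2|A_{ah}\cap H_r|
\le\bigl(a^{-m-3}-a^{m+3}\bigr)|A_h|,
\]
because $|A_{h/a}|\le a^{-m}|A_h|$ and $|A_{ah}\cap H_r|\ge a|A_{ah}|\ge a^{m+1}|A_h|$ by \eqref{eq:inclusions} and \eqref{eq:scale}. Dividing by $|A_\infty|$ proves (ii).

For (iii), take $t_I:=(r_{1/2}\min I)^\beta$ and let $\alpha_I(t)$ be the supremum of the stated distance over $h\in I$. The radii involved are at most $t^{1/\beta}/\min I$, and $\nu_h(K)\le1$. Thus (ii), with $a$ arbitrarily close to $1$, gives $\alpha_I(t)\to0$.
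\end{proof}

The uniformity in Theorem~\ref{thm:occupancy} takes no extra argument, because $r_a$ is chosen before $h$ and dilation costs the same factor at every $h$. The bound is also quantitative: it holds at every radius $r\le r_\chi/R$ at which \eqref{eq:scale} holds. Convexity was used only through $aK\subset K$, so the template may be any bounded measurable neighborhood of the origin that is star-shaped about it.

\section{Realized Escape Dynamics}
\label{sec:dynamics}

The two remaining laws concern paths in the ambient space. We recall the parts of Huang's hypotheses that each law needs. Delivery then reduces to a half-space inclusion, and leakage to a union bound.

\subsection{Coupled-Cell Delivery}
\label{subsec:delivery}

Let $\hat\phi:\mathbb R^n\to\mathbb R$ be the locally Lipschitz ambient extension of $\phi$, with Clarke subdifferential $\partial^{\mathrm C}\hat\phi$. We use three standard facts \citep[Props.~2.1.2, 2.2.2, Thm.~2.5.1]{clarke1983}. The set $\partial^{\mathrm C}\hat\phi(z)$ is nonempty, compact, and convex, with
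\[
\max_{\zeta\in\partial^{\mathrm C}\hat\phi(z)}\zeta\cdot u
=\limsup_{z'\to z,\ s\downarrow0}\frac{\hat\phi(z'+su)-\hat\phi(z')}{s}.
\]
It contains $\nabla\hat\phi(z)$ when the gradient exists. It is the convex hull of the limits of $\nabla\hat\phi(z_i)$ along sequences of differentiability points $z_i\to z$ avoiding any prescribed null set.

Fix resolutions $\theta\in(0,\pi)$ and $\varrho>1$, and let $d_\angle$ denote angular distance. An ambient cell $C_a^{\hat\phi}$ is labeled by a unit vector $v_a^{\hat\phi}$ and an integer $k_a$. An observable cell $C_b^\psi$ has a unit direction label $v_b^\psi$. Call $z$ \emph{regular} for $C_a^{\hat\phi}$ if the element $\zeta^*$ of least norm in $\partial^{\mathrm C}\hat\phi(z)$ satisfies
\[
\|\zeta^*\|\ge\varrho^{k_a},
\qquad
d_\angle(-\zeta^*,v_a^{\hat\phi})\le\theta,
\qquad
\partial^{\mathrm C}\hat\phi(z)\subset\mathbb R\zeta^*.
\]

\begin{assumption}[Motion in a coupled cell]
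\label{ass:cell}
Almost every point of $C_a^{\hat\phi}$ is regular. The path $\xi:[t_0,t_1]\to\mathbb R^n$ is absolutely continuous. For a.e.\ $t$, the point $\xi(t)$ is regular or is interior to $C_a^{\hat\phi}$, and $\dot\xi(t)$ is zero or is within angle $\theta$ of $v_b^\psi$.
\end{assumption}

For a realized path in $C_a^{\hat\phi}\cap C_b^\psi$, these properties are supplied by Huang's cell labels, transverse Clarke regularity, interface invisibility, and observable consistency. The original proof reads the labels as holding along the path. We also allow interior points, since the labels are prescribed only almost everywhere in space.

\begin{theorem}[Cell delivery law]
\label{thm:delivery}
Under Assumption~\ref{ass:cell}, suppose that $\Theta:=d_\angle(v_a^{\hat\phi},v_b^\psi)+2\theta\le\pi/2$, and put $\mathscr R:=\varrho^{k_a}\cos\Theta$. Then
\[
\hat\phi(\xi(t_0))-\hat\phi(\xi(t_1))\ge\mathscr R\int_{t_0}^{t_1}\|\dot\xi(t)\|\,dt.
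\]
\end{theorem}

\begin{proof}
Let $u\ne0$ be within angle $\theta$ of $v_b^\psi$. At a regular point $z$, convexity and minimality force every element of $\partial^{\mathrm C}\hat\phi(z)$ to be $s\zeta^*$ with $s\ge1$. Since $d_\angle(-\zeta^*,u)\le\Theta\le\pi/2$,
\[
\partial^{\mathrm C}\hat\phi(z)\subset\{\zeta:\zeta\cdot u\le-\mathscr R\|u\|\}.
\]
This half-space is closed and convex, so taking limits of gradients at regular points extends the inclusion to every interior point of the cell. The inclusion is trivial for $u=0$. For a.e.\ $t$, the expansion $\xi(t+s)=\xi(t)+s\dot\xi(t)+o(s)$ and the Lipschitz property now give
\[
(\hat\phi\circ\xi)'(t)\le\max_{\zeta\in\partial^{\mathrm C}\hat\phi(\xi(t))}\zeta\cdot\dot\xi(t)\le-\mathscr R\|\dot\xi(t)\|.
\]
Since $\hat\phi\circ\xi$ is absolutely continuous, integration finishes the proof.
\end{proof}

\subsection{Interfacial Branch Leakage}
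\label{subsec:leakage}

Let $\xi_x:[0,t_*]\to\mathbb R^n$, for $x\in P\subset\mathcal M$, be unit-speed realized paths, and put $Z_t:=\{\xi_x(t):x\in P\}$. The readout of a path records which of the countably many observable cells it occupies. Two initial points belong to the same branch at time $t$ if their readouts agree a.e.\ on $[0,t]$. Let $D_P(t)$ be the supremum of the $\mu$-masses of these branches.

Adjacent cells have a crossing interface $\Pi_{bb'}\subset\partial C_b^\psi\cap\partial C_{b'}^\psi$, with unit normal $n_{bb'}$ pointing toward $C_{b'}^\psi$. Let $\rho_{bb'}(z)$ be the supremum of $\max\{u\cdot n_{bb'}(z),0\}$ over unit directions $u$ with quantized label $v_b^\psi$. Put $\mathscr L_b:=\sum_{b'}\mathbf 1_{\Pi_{bb'}}\rho_{bb'}$, summing over the cells adjacent to $C_b^\psi$, and write $\mathcal H^{m-1}$ for Hausdorff measure.

\begin{assumption}[Regular crossings]
\label{ass:crossings}
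Outside a $\mu$-null set of paths, each change of readout is a crossing of some $\Pi_{bb'}$ from $C_b^\psi$ to $C_{b'}^\psi$, with incoming direction labeled $v_b^\psi$. For each pair $(b,b')$ and each interval $[t_0,t_1]$, push $\mu$ forward by the time and place of the first such crossing in the interval, where one exists. The resulting measure has a density with respect to $d\mathcal H^{m-1}\lfloor_{Z_t\cap\Pi_{bb'}}\,dt$ that is at most $c_{\mathrm{flux}}$ times the positive incoming normal speed.
\end{assumption}

This is the part of Huang's regionwise branch regularity that we need. Here, as in the original, the flux bound is a hypothesis.

\begin{theorem}[Dominant-branch leakage law]
\label{thm:leakage}
Under Assumption~\ref{ass:crossings}, for $0<t_0<t_1<t_*$,
\[
D_P(t_0)-D_P(t_1)\le c_{\mathrm{flux}}\int_{t_0}^{t_1}\mathcal R_P(t)\,dt,
\qquad
\mathcal R_P(t):=\sum_b\int_{Z_t\cap\partial C_b^\psi}\mathscr L_b\,d\mathcal H^{m-1}.
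\]
In Huang's notation for this cumulative estimate, $-D_P'\le c_{\mathrm{flux}}\mathcal R_P$ in $\mathcal D'(0,t_*)$.
\end{theorem}

\begin{proof}
Branches refine with time, so $D_P$ is nonincreasing and has bounded variation. Let $F_{bb'}$ be the set of initial points whose paths cross $\Pi_{bb'}$ from $C_b^\psi$ to $C_{b'}^\psi$ during $[t_0,t_1]$. Remove all the sets $F_{bb'}$ and the exceptional null set from a branch at time $t_0$. No remaining readout changes during $[t_0,t_1]$, so the remaining points share a branch at time $t_1$. Therefore
\[
D_P(t_0)-D_P(t_1)
\le\sum_{b,b'}\mu(F_{bb'})
\le c_{\mathrm{flux}}\sum_{b,b'}\int_{t_0}^{t_1}\int_{Z_t\cap\Pi_{bb'}}\rho_{bb'}\,d\mathcal H^{m-1}\,dt.
\]
The second inequality holds because $\mu(F_{bb'})$ is the total mass of the crossing measure and $\rho_{bb'}$ bounds the normal speed. Tonelli's theorem moves the sum inside the integrals.
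\end{proof}

\section{Learning-Theoretic Consequences}
\label{sec:consequences}

A relative error bound remains informative when vulnerable samples are rare within the window. We record what it says about sampling and then place the proof among earlier methods.

\subsection{Local Sampling at Unmatched Scales}

Draw a point from $\mu$ conditioned on $\mathcal W_r$. It lies in $\Th_{\delta,t}$ with probability $\omega_{r,t}(K)$. Choose $a$ so that $\varepsilon:=a^{-m-3}-a^{m+3}<1$. For $r\le r_a$ and every $t>0$, with $h=t^{1/\beta}/r$, Theorem~\ref{thm:occupancy} and the triangle inequality give
\[
\Bigl|\frac{\omega_{r,t}(K)}{\nu_h(K)}-1\Bigr|\le\varepsilon,
\qquad
\Bigl\|\frac{\omega_{r,t}}{\omega_{r,t}(K)}-\frac{\nu_h}{\nu_h(K)}\Bigr\|_{\TV}\le2\varepsilon.
\]
Since $\nu_h(K)$ is nondecreasing and at most $1$, the probability of drawing a newly vulnerable point is comparable to $\min\{h,1\}^{m-d}$. Given such a draw, its normalized position is almost uniform on $A_h$. Both statements remain valid as $h\to0$, where an absolute error bound would not determine either quantity.

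\subsection{Relation to Earlier Work}

\emph{Escape geometry.}
The closest work is \citet{huang2026}. Besides the framework and the four laws, we take from it the chart-induced window, the formula for $\nu_h$, and the expression of $\omega_{r,t}$ as a quotient of coordinate densities. Its proof already yields total-variation convergence for $h$ in compact subsets of $(0,\infty)$. Its band estimate uses a positive lower bound on $h$. The first inclusion in \eqref{eq:inclusions} replaces that estimate, and the second gives both the mass law and control of the holes in $S$.

\emph{Magnified boundary layers.}
Total-variation limits for measures magnified near the boundary of a convex body appear in \citet{khmaladze2008} and \citet[Lemma~1]{einmahl2011}, where they rest on a local Steiner formula. Related limits occur for Gibbs measures concentrating on a manifold of minima \citep{hwang1980} or at a degenerate minimum \citep{bras2021}. In the present setting a product chart is part of the hypothesis, so no tube formula is needed.

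\emph{Homogeneity and volume.}
The power law for volumes of sublevel sets of homogeneous functions is classical; see \citet{lasserre2011}. So is the estimation of a boundary layer by comparing a set with a slightly shrunken copy, as in the usual proof that a high-dimensional ball has most of its volume near its surface \citep[Ch.~2]{blum2020}. The contribution here is to apply that device to the truncated sets $A_h$, shrinking the tangential and transverse coordinates together.

\section{Concluding Remarks}
\label{sec:conclusion}

The occupancy law follows from two set inclusions and one pointwise comparison of densities. Stationarity places the thin shell between nearby model sets, and dilation compares their volumes. Matching the shell thickness to the window is needed only to select a single limiting profile. The approximation by the family $\nu_h$ holds at every ratio once the window is small.

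\end{document}
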